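# Sharp Scaling Laws for the Staircase Effect in a Discrete First-Order Image Fusion Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang and Zhu introduced a non-convex first-order image fusion model designed to suppress the staircase effect. We study the global minimizers of its forward-difference discretization as the mesh size $h$ tends to zero with the model parameters fixed. For bounded data of bounded variation on a square, the discrete minimum exceeds the relaxed minimum by at most $Ch^{2/3}$. Suppose that, on a set of positive measure, the gradient of the relaxed solution lies in the non-convex range and avoids three grid directions. Then this order is sharp, and every minimizer forms a staircase with root-mean-square height of order $h^{1/3}$ and weighted edge length of order $h^{-1/3}$. Under the same condition, the augmented Lagrangian has no saddle point on fine grids unless its penalty parameter is at least of order $h^{-1/3}$. For linear ramps in the non-convex range, with periodic boundary conditions, the energy gap is of order $h^2+\min\{\varepsilon^2,(h\varepsilon\ln(1/\varepsilon))^{2/3}\}$, uniformly in the misalignment $\varepsilon$ between the ramp and the grid.

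**AMS subject classifications:** 49J45, 65K10, 94A08

**Key words:** Image fusion, staircase effect, scaling law, augmented Lagrangian method.

## 1. Introduction

The staircase effect is the replacement of a smoothly shaded region by flat patches separated by artificial edges. It is a familiar drawback of the total variation model [16], and many regularizers have been designed to avoid it. In 2021, Zhu [20] proposed the potential

$$\phi_a(t)=\begin{cases}t^2/(2a),&0\le t\le a,\\ a\ln (t/a)+a/2,&t>a.\end{cases}$$

In 2024, Yang, Huang and Zhu [19] used it to fuse an infrared image $u$ with a visible image $v$. Their fused image is $v+q$, where $q$ is sought by minimizing, up to an additive constant,

$$E(q)=\int_\Omega\Big[\phi_a(|\nabla q|)+\eta|\nabla q|^2+\frac\mu2(q-f)^2\Big]dx,\qquad \mu=\lambda+\alpha,\quad f=\frac{\alpha}{\mu}(u-v).$$

They discretize $E$ by forward differences and apply the augmented Lagrangian method (ALM). We ask whether the exact minimizers of this discrete model stay free of staircases as the mesh is refined and, if not, how large the steps are.

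Related questions have been studied for other energies. Chipot *et al.* [4] examined gradient oscillations in non-convex signal smoothing. For the one-dimensional discrete Perona–Malik functional, which has no term $\eta|\nabla q|^2$, Picenni [14] found staircases at the scale $(h\ln(1/h))^{1/3}$. Carstensen and Plecháč [2] avoided oscillations by discretizing a relaxed problem. The exponents $1/3$ and $2/3$ that result from balancing interface and bulk energy go back to Müller [13] and Kohn and Müller [9].

The closest works are those of Chipot and Müller [3], Lorent [11], and Rüland, Tissot, Tribuzio and Zillinger [17]. They show that a misaligned mesh acts as an interface energy. In particular, [17, Theorem 5 and Corollary 1.6] singles out three exceptional lattice directions and obtains $h^{2/3}$ laws. These results concern fixed wells and affine boundary data, with constants that depend on the orientation of the mesh. In our problem the effective wells move with an unknown flux, for which we only use $H^1\cap L^\infty$ regularity. We also determine the dependence on the orientation, which contains a logarithm of the Read–Shockley type [10, 15].

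Our contributions are the following.

- For all $f\in BV\cap L^\infty$, the energy gap is at most $Ch^{2/3}$ (Theorem 3.1). When the relaxed solution has an obliquely shaded region in the non-convex range, we prove the matching lower bound and find the size of the steps (Theorem 3.2).
- For periodic ramps in the non-convex range, we find the order of the gap uniformly in the mesh size and the direction (Theorem 4.1).
- Under the hypothesis of Theorem 3.2, the saddle point assumed in the convergence theorem [19, Theorem 3.1] does not exist on fine grids for any fixed penalty parameter (Theorem 5.1).

Section 2 sets up the discrete model and its relaxation. General images are treated in Section 3, ramps in Section 4, and the augmented Lagrangian in Section 5. Section 6 concludes.

## 2. The discrete model and its relaxation

Let $\Omega=(0,1)^2$, $\mu>0$ and $f\in BV(\Omega)\cap L^\infty(\Omega)$. We assume $0<\eta<1/(2a)$, which is the non-convex case. The letters $c,C$ denote positive constants independent of $h$, and $X\asymp Y$ means $cY\le X\le CY$.

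Put $\psi(t)=\phi_a(t)+\eta t^2$ and $\Psi(\xi)=\psi(|\xi|)$. The derivative $\psi'$ increases on $[0,a]$, decreases on $[a,\sqrt{a/(2\eta)}]$, and increases afterwards. Hence the convex envelope of $\psi$ differs from $\psi$ exactly on an interval $(\theta_1,\theta_2)$, the *non-convex range*, where it is affine with some slope $\sigma>0$. The equation $\psi'=\sigma$ has exactly three roots $\theta_1,\theta_m,\theta_2$, and

$$0<\theta_1<a<\theta_m<\theta_2,\qquad \psi''(\theta_1)>0,\qquad \psi''\ge c\ \text{ on }[\theta_2,\infty).$$

For the values $a=2$, $\eta=10^{-4}$ used in [19], one finds $\theta_1\approx0.13$ and $\theta_2\approx300$.

Let $W$ be the convex envelope of $\Psi$, let $W^*$ be its conjugate, and let $A=\nabla W$. Both $A$ and $\nabla\Psi$ are Lipschitz, and each multiplies $\xi$ by a scalar not smaller than $2\eta$. With $\beta=\theta_2-\theta_1$, define

$$\vartheta(\xi)=\min\Big\{1,\frac{(|\xi|-\theta_1)_+}{\beta}\Big\},\qquad \chi(\xi)=\mathbf 1_{\{|\xi|>a\}},\qquad n(\zeta)=\frac{\zeta}{\max\{|\zeta|,\sigma\}}.$$

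Inverting $\psi'$ on $[0,\theta_1]$ and on $[\theta_2,\infty)$ gives a radial Lipschitz map $H$ such that

$$\xi=H(A(\xi))+\beta\,\vartheta(\xi)\,n(A(\xi)).\tag{2.1}$$

In particular, $H(\sigma\nu)=\theta_1\nu$ for unit vectors $\nu$. We also use the non-negative functions

$$D^c(\xi,\zeta)=W(\xi)+W^*(\zeta)-\xi\cdot\zeta,\qquad D(\xi,\zeta)=D^c(\xi,\zeta)+\Psi(\xi)-W(\xi).$$

**Lemma 2.1.** *For all $\xi,\xi',\zeta\in\mathbb R^2$,*

$$|A(\xi)-\zeta|^2\le CD^c(\xi,\zeta),\qquad |\nabla\Psi(\xi)-\zeta|^2\le CD(\xi,\zeta),\tag{2.2}$$

$$D(\xi',\zeta)\le 2D(\xi,\zeta)+C|\xi'-\xi|^2,\tag{2.3}$$

$$|\xi-H(\zeta)-\beta\chi(\xi)n(\zeta)|^2\le CD(\xi,\zeta).\tag{2.4}$$

*Proof.* A non-negative function $g$ with Lipschitz gradient satisfies $|\nabla g|^2\le Cg$. This gives (2.2), and Taylor's formula then gives (2.3). The zeros $\theta_1,\theta_2$ of $\psi$ minus its double tangent are non-degenerate, so $|\chi-\vartheta|^2\le C(\Psi-W)$. Together with (2.1) and (2.2), this proves (2.4). □

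Let $\bar q$ be the unique minimizer in $H^1(\Omega)$ of $\int_\Omega[W(\nabla q)+\frac\mu2(q-f)^2]$. Denote the minimum by $\bar E$ and the flux by $z=A(\nabla\bar q)$. By the relaxation theorem [5], $\bar E=\inf E$.

Extend $f$ evenly to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. By uniqueness, the minimizer on $\mathbb T$ is the even extension of $\bar q$. Thus $\operatorname{div}z=\mu(\bar q-f)$ on $\mathbb T$, and the normal component of $z$ vanishes on $\partial\Omega$. The next lemma combines Stampacchia's method [7] with the difference quotient argument for stress regularity in [1].

**Lemma 2.2.** *The function $\bar q$ is Lipschitz, $z\in H^1(\mathbb T)\cap L^\infty(\mathbb T)$, and*

$$\int_{\mathbb T}D^c(\nabla\bar q(x+y),z(x))\,dx\le C|y|^2,\qquad y\in\mathbb R^2.\tag{2.5}$$

*Proof.* Mollify $W$ radially at scale $\epsilon<1$ and add $\epsilon|\xi|^2$, obtaining $W_\epsilon$. The corresponding minimizers $q_\epsilon\in H^2(\mathbb T)$ are bounded in $H^1$ and converge to $\bar q$ in $L^2$. By truncation, $|q_\epsilon|\le\|f\|_\infty$. The function $V=\pm\partial_iq_\epsilon$ solves

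$$\operatorname{div}(\nabla^2W_\epsilon(\nabla q_\epsilon)\nabla V)=\pm\mu\,\partial_i(q_\epsilon-f).$$

Put $m(l)=|\{V>l\}|$, and fix $l_0\ge\theta_2+1$ with $m(l_0)\le|\mathbb T|/2$ for all $\epsilon$. Since $\nabla^2W_\epsilon(\nabla q_\epsilon)\ge cI$ on $\{V>l_0\}$, testing with $(V-l)_+$ gives $\|\nabla(V-l)_+\|_2^2\le Cm(l)$ for $l\ge l_0$. The Sobolev–Poincaré inequality yields

$$m(l')\le C(l'-l)^{-4}m(l)^2,\qquad l'>l\ge l_0.$$

By Stampacchia's iteration lemma, $m$ vanishes beyond a level independent of $\epsilon$. Hence $\bar q$ is Lipschitz.

Writing $\delta_yg=g(\cdot+y)-g$, we obtain from the equation for $\bar q$ that

$$\int_{\mathbb T}\delta_yz\cdot\delta_y\nabla\bar q+\mu\|\delta_y\bar q\|_2^2=\mu\int_{\mathbb T}\delta_yf\,\delta_y\bar q\le C|y|^2.\tag{2.6}$$

The first integrand equals $D^c(\nabla\bar q(x+y),z(x))+D^c(\nabla\bar q(x),z(x+y))$. This proves (2.5), and $z\in H^1$ follows from (2.2). □

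Divide $\Omega$ into $N^2$ pixels of side $h=1/N$, and identify grid functions with functions that are constant on each pixel. Write

$$\Delta_ig=g(\cdot+he_i)-g,\qquad \Delta=(\Delta_1,\Delta_2),\qquad \nabla_h=\Delta/h.$$

As in [19], a difference is set to zero if it would leave $\Omega$. With $f_h$ the pixel average of $f$, the discrete model is

$$E_h(q)=\int_\Omega\Big[\Psi(\nabla_hq)+\frac\mu2(q-f_h)^2\Big]dx.$$

It has global minimizers, being continuous and coercive on a finite-dimensional space.

**Lemma 2.3.** *For every grid function $q$,*

$$\Big|E_h(q)-\bar E-\int_\Omega D(\nabla_hq,z)-\frac\mu2\|q-\bar q\|_2^2\Big|\le Ch(1+\|\nabla_hq\|_2).$$

*Proof.* Replacing $f_h$ by $f$ changes $E_h$ by $\frac\mu2\|f-f_h\|_2^2\le Ch$. After this replacement, expand the square and use the equation for $\bar q$. The expression inside the absolute value becomes

$$\int_\Omega(z\cdot\nabla_hq+q\operatorname{div}z)=\sum_P\sum_{i=1}^2h^2(\nabla_hq)_i(P)\,\big(z_{i,P}-z'_{i,P}\big).$$

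Here $z_{i,P}$ is the mean of $z_i$ on the pixel $P$, and $z'_{i,P}$ is its mean on the side shared with $P+he_i$. The scaled trace inequality gives $|z_{i,P}-z'_{i,P}|\le C\|\nabla z\|_{L^2(P)}$. The Cauchy–Schwarz inequality completes the proof. □

## 3. Staircases for general images

**Theorem 3.1.** *For $f\in BV(\Omega)\cap L^\infty(\Omega)$ and all small $h$, we have $\min E_h\le\bar E+Ch^{2/3}$.*

*Proof.* We mollify $\bar q$, cut steps along the level lines of the result, and average over the position of the steps.

*Step 1: mollification.* Let $r=h^{1/3}$ and $p=\bar q*\rho_r$, where $\rho_r$ is a standard mollifier supported in $B(0,r)$. Then $|p-\bar q|\le Cr$, $|\nabla p|\le C$ and $|\nabla^2p|\le C/r$. Set

$$M(x)=r^{-2}\int_{|y|\le2r}D^c(\nabla\bar q(x+y),z(x))\,dy.$$

By (2.5), $\int_\Omega M\le Cr^2$. For $x'\in B(x,r)$, Jensen's inequality and (2.2) give

$$D^c(\nabla p(x'),z(x))+|A(\nabla p(x'))-z(x)|^2\le CM(x).\tag{3.1}$$

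Where $\nabla p\neq0$, put $\nu=\nabla p/|\nabla p|$ and $\tau=\nu^\perp$. With $\nu,\tau$ evaluated at $x'$, we have

$$\partial_\tau|\nabla p|(x')=\int(\nu\cdot\nabla\rho_r)(x'-y)\;\tau\cdot\nabla\bar q(y)\,dy,$$

and $2\eta|\tau\cdot\nabla\bar q(y)|\le|\tau\cdot z(y)|\le|z(y)-A(\nabla p(x'))|$. Inserting $z(x)$ and using (2.2) and (3.1), we get

$$\big|\partial_\tau|\nabla p|(x')\big|\le C\sqrt{M(x)}/r,\qquad x'\in B(x,r).\tag{3.2}$$

Define $Y_0=H(A(\nabla p))$ everywhere, and $Y_1=Y_0+\beta\nu$ where $|\nabla p|>\theta_1/4$. Both are Lipschitz functions of $A(\nabla p)$. Thus, wherever they are defined,

$$|Y_j(x')-Y_j(x)|\le C\sqrt{M(x)},\qquad x'\in B(x,r).\tag{3.3}$$

Write $\vartheta=\vartheta(\nabla p)$. Checking the three ranges of $|\nabla p|$ separated by $\theta_1$ and $\theta_2$ shows that

$$(1-\vartheta)D(Y_0,\zeta)+\vartheta D(Y_1,\zeta)=D^c(\nabla p,\zeta)\quad\text{for all }\zeta.\tag{3.4}$$

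*Step 2: construction of the steps.* Let $O=\{|\nabla p|>\theta_1/2\}$, let $X_s$ be the flow of $\nabla p/|\nabla p|^2$, and put

$$b_0=\beta\vartheta/|\nabla p|,\qquad b_1=\beta(1-\vartheta)/|\nabla p|.$$

Note that $p(X_s(x))=p(x)+s$ and $b_0+b_1\ge c$. Let $\delta$ be a sufficiently small fixed multiple of $r$. For $x\in O$, the arc $\{X_s(x):|s|\le\delta\}$ then exists and lies in $B(x,r/2)$. Along it, $|\nabla X_s|\le C$ and $|\nabla p|$ varies by less than $\theta_1/4$. Moreover, $b_0(y)+b_1(y')\ge c$ for any two points $y,y'$ of the arc.

For $x\in O$ and $0\le\ell\le\delta$, define

$$I_0(x,\ell)=\int_{-\ell}^0b_0(X_s(x))\,ds,\qquad I_1(x,\ell)=\int_0^{\delta-\ell}b_1(X_s(x))\,ds.$$

We have $\partial_\ell(I_0-I_1)\ge c$ and $|\nabla_xI_j|\le C$. Therefore $I_0=I_1$ at a unique $\ell^*(x)\in[0,\delta]$, and $|\nabla\ell^*|\le C$.

For $t\in[0,\delta)$, let $\ell_t(x)\in[0,\delta)$ be the remainder of $p(x)-t$ modulo $\delta$. On $O$, set

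$$Q_t=p-\min\{I_0(\cdot,\ell_t),I_1(\cdot,\ell_t)\},\qquad j_t=\mathbf 1_{\{\ell_t>\ell^*\}}.$$

Outside $O$, set $Q_t=p$ and $j_t=0$. The minimum is attained by $I_{j_t}$, and it vanishes at $\ell=0$ and $\ell=\delta$. If $x\in O$ and $|\nabla p(x)|\le3\theta_1/4$, then $b_0=0$ on the arc, so $Q_t(x)=p(x)$ and $j_t(x)=0$. Hence $Q_t$ is uniformly Lipschitz, and $|Q_t-\bar q|\le Cr$.

Differentiation along the flow gives $\partial_\nu Q_t=|\nabla p|+\beta(j_t-\vartheta)=|Y_{j_t}|$ a.e. in $O$. To bound the tangential derivative, note that $\ell_t$ is constant on level lines of $p$, that $X_s$ maps level lines to level lines, and that $b_0,b_1$ are Lipschitz functions of $|\nabla p|$. Thus (3.2) gives $|\partial_\tau Q_t|\le C\sqrt{M(x)}$ a.e. in $O\cap B(x,r/2)$. Consequently,

$$|\nabla Q_t-Y_{j_t}|\le C\sqrt{M(x)}\quad\text{a.e. in }B(x,r/2).\tag{3.5}$$

*Step 3: averaging.* Choose $t$ uniformly in $[0,\delta)$. For $x\in O$, the events $j_t(x)=0$ and $j_t(x)=1$ have probabilities $\pi_0=\ell^*/\delta$ and $\pi_1=1-\pi_0$. With maxima taken over the arc through $x$,

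$$\pi_1\le C\max\vartheta,\qquad \pi_0\le C\max(1-\vartheta).$$

Indeed, the first bound is trivial if $\max\vartheta>1/2$. Otherwise $b_1\ge c$ on the arc, and $c\delta\pi_1\le I_1(x,\ell^*)=I_0(x,\ell^*)\le C\delta\max\vartheta$. The second bound is symmetric.

Apply (3.4) and (3.1) at the points where these maxima are attained, and return to $x$ using (3.3) and (2.3). We obtain

$$\mathbb E\,D(Y_{j_t(x)}(x),z(x))\le CM(x).\tag{3.6}$$

For $x\notin O$, this follows directly from (3.1).

*Step 4: sampling.* Let $q_t$ be the grid function of the values of $Q_t$ at the pixel centers. If $j_t$ is not constant on $B(x,2h)$, then this ball lies in $O$ for small $h$, and $\ell_t(x)$ is within $Ch$ of $0$, $\ell^*(x)$ or $\delta$. This has probability at most $Ch/r$.

If $j_t$ is constant on that ball and $x$ is not in the last row or column, (3.3) and (3.5) give $|\nabla_hq_t(x)-Y_{j_t(x)}(x)|\le C\sqrt{M(x)}$. In all cases $D(\nabla_hq_t,z)\le C$. By (2.3) and (3.6),

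$$\mathbb E\int_\Omega D(\nabla_hq_t,z)\le C(r^2+h/r+h).$$

Since $|q_t-\bar q|\le Cr$, the theorem follows from Lemma 2.3. □

To state the lower bound, let

$$\omega(\xi)=\min\{|\xi_1|,|\xi_2|,|\xi_1-\xi_2|\}.$$

This function vanishes exactly on the multiples of $(1,0)$, $(0,1)$ and $(1,1)$. We call all other vectors *oblique*. Define

$$\mathcal S=\{x\in\Omega:\ \theta_1<|\nabla\bar q|<\theta_2,\ \omega(\nabla\bar q)>0\},\qquad \bar\omega=\omega(n(z)).$$

Then $\bar\omega\in H^1$, $0\le\bar\omega\le|n(z)|\le1$, and $\bar\omega>0$ on $\mathcal S$.

For a global minimizer $q_h$ of $E_h$, write $G=\nabla_hq_h$. The function $\chi_h=\chi(G)$ marks the pixels that the model treats as edges. Theorem 3.1 bounds $\|G\|_2$, so Lemmas 2.1 and 2.3 give

$$\|q_h-\bar q\|_2+\|R\|_2+\|\nabla\Psi(G)-z\|_2\le Ch^{1/3},\qquad R:=G-H(z)-\beta\chi_hn(z).\tag{3.7}$$

**Lemma 3.1.** *Let $U\Subset\Omega$ be open. Let $0\le\varphi\le|n(z)|$, with $\varphi>0$ on a subset of $U\cap\mathcal S$ of positive measure. There is $c>0$ with the following property. For any sequence of minimizers with $h\to0$, any functions $\Xi_h$ with $\Xi_h-\varphi\chi_h\to0$ in $L^1(\Omega)$, and any $T>0$,*

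$$\liminf_{h\to0}\Big(Th^{1/3}\|\nabla_h\Xi_h\|_{L^1(U)}+\frac{\|q_h-\bar q\|_{L^2(U)}}{Th^{1/3}}\Big)\ge c.$$

*Proof.* Put $\bar\vartheta=\vartheta(\nabla\bar q)$, and choose $K\Subset U$ with $m_0=\int_K\varphi\min\{\bar\vartheta,1-\bar\vartheta\}>0$. Let $L=\lceil Th^{-2/3}\rceil$, and let $\mathcal A$ denote averaging over the translations in $h\{0,\dots,L-1\}^2$. Telescoping gives, for small $h$,

$$\|\Xi_h-\mathcal A\Xi_h\|_{L^1(K)}\le CLh\|\nabla_h\Xi_h\|_{L^1(U)},\qquad \|\mathcal A\nabla_h(q_h-\bar q)\|_{L^1(K)}\le\frac{C}{Lh}\|q_h-\bar q\|_{L^2(U)}.$$

By (2.1), $\nabla\bar q=H(z)+\beta\bar\vartheta n(z)$. Using (3.7), $Lh\to0$ and the continuity of translations, we have in $L^1(K)$

$$\Xi_h-\mathcal A\Xi_h=\varphi(\chi_h-\mathcal A\chi_h)+o(1),\qquad \mathcal A\nabla_h(q_h-\bar q)=\beta(\mathcal A\chi_h-\bar\vartheta)n(z)+o(1).$$

Since $\chi_h\in\{0,1\}$, we have $m_0\le\int_K\varphi|\chi_h-\bar\vartheta|$. The triangle inequality finishes the proof. □

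**Theorem 3.2.** *Let $f\in BV(\Omega)\cap L^\infty(\Omega)$ and suppose $|\mathcal S|>0$. Then, for all small $h$,*

$$\min E_h-\bar E\asymp h^{2/3}.$$

*If $U\subset\Omega$ is open and $|U\cap\mathcal S|>0$, then for all small $h$ every global minimizer satisfies*

$$\Big\|\nabla_hq_h-(\theta_1+\beta\chi_h)\frac{\nabla\bar q}{|\nabla\bar q|}\Big\|_{L^2(\mathcal S)}\le Ch^{1/3},\tag{3.8}$$

$$\|q_h-\bar q\|_{L^2(U)}\asymp h^{1/3},\qquad\int_U\bar\omega^2|\nabla_h\chi_h|\,dx\asymp h^{-1/3}.\tag{3.9}$$

Thus the slope on $\mathcal S$ alternates between $\theta_1$ and $\theta_2$, up to a small error. The last integral is a weighted length of the boundary of the edge set. In this averaged sense, the steps have height and width of order $h^{1/3}$, so their width is of order $h^{-2/3}$ pixels.

*Proof.* Estimate (3.8) and the first upper bound in (3.9) are contained in (3.7). For the second, we use the incompatibility of neighboring cells, as in [3, 11, 17]. Outside a boundary strip of area $O(h)$, we have $\Delta_2G_1=\Delta_1G_2$. With $n=n(z(x))$, this gives

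$$|n_1\Delta_2\chi_h-n_2\Delta_1\chi_h|(x)\le C\sum_{y\in\{0,he_1,he_2\}}\big(|R(x+y)|+|z(x+y)-z(x)|\big).$$

If $\Delta\chi_h(x)\ne0$, it equals $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$, so the left side is at least $\bar\omega(x)$. Squaring and integrating yields $h\int_\Omega\bar\omega^2|\nabla_h\chi_h|\le Ch^{2/3}$.

For the lower bounds we may assume $U\Subset\Omega$. Apply Lemma 3.1 with $\varphi=\bar\omega^2$ and $\Xi_h=\bar\omega^2\chi_h$, noting that

$$\|\nabla_h\Xi_h\|_{L^1(U)}\le\int_U\bar\omega^2|\nabla_h\chi_h|+C.$$

In view of the two upper bounds, a small $T$ gives the first lower bound in (3.9), and a large $T$ gives the second. Finally, Lemma 2.3 gives $E_h(q_h)-\bar E\ge ch^{2/3}-Ch$. □

When the fitting term is strong, the hypothesis can be read off from the data.

**Corollary 3.1.** *Fix $f\in H^1(\Omega)\cap L^\infty(\Omega)$. Suppose that $\nabla f$ is oblique and $\theta_1<|\nabla f|<\theta_2$ on a set of positive measure. Then $|\mathcal S|>0$ for every sufficiently large $\mu$.*

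*Proof.* The identity in (2.6) gives $\|\delta_y\bar q\|_2\le\|\delta_yf\|_2$, so $\|\nabla\bar q\|_2\le\|\nabla f\|_2$. Also, $\frac\mu2\|\bar q-f\|_2^2\le\int W(\nabla f)$. Hence $\bar q\to f$ strongly in $H^1$ as $\mu\to\infty$. The conclusion follows because the set of gradients defining $\mathcal S$ is open. □

**Remark 3.1.** If $|\mathcal S|>0$, then $E$ has no minimizer in $H^1(\Omega)$. Indeed, a minimizer would equal $\bar q$, whereas $E(\bar q)>\bar E$. Thus [19, Theorem 2.3] does not hold for such data. The last step of its proof infers attainment from the equality of two infima. We do not use that theorem.

## 4. Linear ramps and the grid directions

We now describe the passage from oblique directions to grid directions. Let

$$f(x)=\xi\cdot x,\qquad \xi=(\theta_1+\beta\vartheta_0)\nu,\qquad |\nu|=1,\quad 0<\vartheta_0<1.$$

To remove boundary layers, in this section we require $q-f_h$ to be periodic and use forward differences at every pixel. The relaxed minimum is then $W(\xi)$.

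Write $q=f_h+hw$, where $w$ is a function on $(\mathbb Z/N\mathbb Z)^2$. Let $\Delta_i$ be the unit differences and $\langle\cdot\rangle$ the average on this lattice. Since $\langle\Delta w\rangle=0$, the energy gap is

$$e(w)=E_h(q)-W(\xi)=\Big\langle D(\xi+\Delta w,\sigma\nu)+\frac\mu2h^2w^2\Big\rangle.$$

**Theorem 4.1.** *Let $\varepsilon=\omega(\nu)$ and $\Lambda=\varepsilon\ln(1/\varepsilon)$, with $\Lambda=0$ if $\varepsilon=0$. In the periodic setting, for all $N\ge2$ and all $\nu$,*

$$\min_we(w)\asymp h^2+\min\{\varepsilon^2,(h\Lambda)^{2/3}\}.$$

*There is also $C_0$ such that, if $\varepsilon>0$ and $\varepsilon^2\ge C_0h\ln(1/\varepsilon)$, every minimizer satisfies*

$$\|q-f_h\|_2\asymp(h\Lambda)^{1/3}.$$

*All constants depend only on $a,\eta,\mu$ and $\vartheta_0$.*

*Proof. Step 1: reduction.* We use the Fourier form of a two-well energy, as in [8]. By (2.3) and (2.4), $D(\cdot,\sigma\nu)$ is comparable to the squared distance from $\{\theta_1\nu,\theta_2\nu\}$. For a periodic $\{0,1\}$-valued function $\chi$, put

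$$g=\chi-\vartheta_0,\qquad \hat g(k)=\langle ge^{-ik\cdot x}\rangle,\qquad d_j=e^{ik_j}-1,$$

where $k\in2\pi h\mathbb Z^2\cap(-\pi,\pi]^2$. Minimizing mode by mode gives

$$\min_w\langle|\Delta w-\beta g\nu|^2+h^2w^2\rangle=\beta^2\sum_k\frac{|\nu_1d_2-\nu_2d_1|^2+h^2}{|d|^2+h^2}|\hat g(k)|^2.$$

The operator $\nu_1\Delta_2-\nu_2\Delta_1$ has coefficients $\nu_2-\nu_1$, $-\nu_2$, $\nu_1$ at $0,e_1,e_2$, and their sum is zero. Each permutation of these points is induced by an affine automorphism of $\mathbb Z^2$. Such a map preserves $N$-periodicity and changes $|d|\asymp|k|$ by a bounded factor.

Move a coefficient of largest modulus to $e_2$ and one of smallest modulus to $e_1$, and divide by the former. After changing $\varepsilon$ by a bounded factor, we have $0\le\varepsilon\le1/2$ and $\min e\asymp\min_\chi F(\chi)$, where

$$F(\chi)=\sum_kS(k)|\hat g(k)|^2,\qquad S(k)=\frac{|d_2-\varepsilon d_1|^2+h^2}{|k|^2+h^2}\le C.$$

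We extend $S$ periodically.

*Step 2: upper bounds.* First take $m=\lfloor N\vartheta_0\rfloor$ and $\chi(x)=\lfloor(x_1+1)mh\rfloor-\lfloor x_1mh\rfloor$. Then $|\hat g(0)|\le h$, and $g-\hat g(0)$ is the first difference of a periodic function of $x_1$ bounded by one. Since $S(k_1,0)\le\varepsilon^2+h^2/k_1^2$, we get $F\le C(h^2+\varepsilon^2)$.

It remains to treat the case $0<(h\Lambda)^{2/3}\le\varepsilon^2$. Now put

$$m=\lceil(h\Lambda)^{-1/3}\rceil\ge1/\varepsilon,\qquad\kappa=mh,$$

so that $h\le\kappa\le C\varepsilon$. Choose $\varepsilon'\in m^{-1}\mathbb Z$ with $|\varepsilon'-\varepsilon|\le1/(2m)$. Let $\chi(x)=1$ exactly when the fractional part of $\kappa(x_1+\varepsilon'x_2)+t$ is less than $\vartheta_0$. This function is $N$-periodic. For $t$ uniform in $[0,1)$, the Fourier series of an interval gives

$$\mathbb EF\le\sum_{j\neq0}j^{-2}S_j,\qquad S_j=S\big(2\pi j\kappa(1,\varepsilon')\big).$$

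Write $j\kappa=l+y$, with $l\in\mathbb Z$ and $-1/2<y\le1/2$. At this frequency, $|k|\ge2\pi|y|$ and $|d_2-\varepsilon'd_1|\le C\varepsilon(|l|+y^2)$. Hence

$$S_j\le Cm^{-2}+C\begin{cases}\varepsilon^2j^2\kappa^2,&l=0,\\ \min\{1,\varepsilon^2l^2/y^2\},&l\ne0.\end{cases}$$

For fixed $l$, the values of $y$ are spaced by $\kappa$. For $l\ne0$, we also have $j^{-2}\le4\kappa^2/l^2$. Summation yields

$$\mathbb EF\le C\Big(m^{-2}+\varepsilon^2\kappa+\sum_{l\ge1}\frac{\kappa^2+\kappa\min\{\varepsilon l,1\}}{l^2}\Big)\le C(m^{-2}+\kappa\Lambda)\le C(h\Lambda)^{2/3}.$$

*Step 3: location of the spectrum.* Given $w$, write $e=e(w)$ and $b=h\langle w^2\rangle^{1/2}\le C\sqrt e$. Let $\chi$ be the indicator of $\{|\xi+\Delta w|>a\}$, and put $\mathsf m(K)=\sum_{k\in K}|\hat g(k)|^2$. Before the change of coordinates in Step 1, (2.4) gives $\langle|\Delta w-\beta g\nu|^2\rangle\le Ce$. Therefore

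$$F\le Ce,\qquad \mathsf m(|k|\le\rho)\le C(e+\rho^2b^2/h^2).\tag{4.1}$$

Both bounds survive that change of coordinates.

The total mass of $\mathsf m$ is at least $c_0=\min\{\vartheta_0,1-\vartheta_0\}^2$. Since $S\ge ch^2$, we have $e\ge ch^2$. We claim that, for a small constant $c_1$,

$$e\le c_1\varepsilon^2\quad\Longrightarrow\quad e\,b\ge ch\Lambda.\tag{4.2}$$

Together with $b\le C\sqrt e$ and Step 2, this proves both assertions of the theorem.

Assume $e\le c_1\varepsilon^2$. Then $b>0$ by (4.1). Put $\mathsf r=\Delta_2\chi-\varepsilon\Delta_1\chi$. As $\varepsilon\le1/2$, we have $|\Delta_2\chi|\le4\mathsf r^2$. Hence, for $j\ge1$,

$$\langle|\chi(\cdot+je_2)-\chi|^2\rangle\le j\langle|\Delta_2\chi|\rangle\le Cje.$$

If $0<t\le|k_2|\le\pi$, the mean of $|e^{ijk_2}-1|^2$ over $1\le j\le\lceil2\pi/t\rceil$ is at least one. Thus

$$\mathsf m(|k_2|\ge t)\le Ce/t.\tag{4.3}$$

Consider the three sets

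$$\{|k_2|\le\varepsilon|k|/4\},\qquad\{|k_2|\ge\varepsilon^2/4\},\qquad\{|k|\le Th/b\}.$$

On the first set $S\ge c\varepsilon^2$, so its mass is at most $Cc_1$. By (4.3) and (4.1), the other two have masses at most $Cc_1$ and $C(c_1+T^2)$. Choosing $c_1$ and $T$ small, we conclude that

$$\mathsf m(K)\ge c_0/2,\qquad K=\{|k|\le\varepsilon,\ |k_2|\ge t_0\},\qquad t_0=\frac{T\varepsilon h}{4b}.$$

In particular, (4.3) gives $e\ge ct_0$. This proves (4.2) when $\varepsilon\ge1/12$.

*Step 4: the logarithm.* Let $\varepsilon<1/12$, and let $s$ run over the powers of two in $[1,1/(6\varepsilon)]$. For $y\in\mathbb R^2$, define

$$\Sigma_sg(y)=\sum_{x\in\mathbb Z^2,\ |x-y|\le s}g(x).$$

We write $\langle\cdot\rangle$ also for the average over $y\in[0,N)^2$.

The number $\Sigma_s\Delta_2\chi$ is an integer. Telescoping along rows gives $|\varepsilon\Sigma_s\Delta_1\chi|\le\varepsilon(2s+1)\le1/2$. Consequently,

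$$|\Sigma_s\Delta_2\chi|\le4|\Sigma_s\mathsf r|^2.$$

Let $\Phi_s$ be the Fourier transform of the disc of radius $s$. The Fourier coefficients of $\Sigma_s\mathsf r$ are $\hat{\mathsf r}(k)\Phi_s(k)$ for $k\in2\pi h\mathbb Z^2$, where $\hat{\mathsf r}$ is $2\pi$-periodic. The standard bound $|\Phi_s(k)|^2\le C\min\{s^4,s|k|^{-3}\}$ implies

$$\sum_ss^{-2}|\Phi_s(k)|^2\le C\min\{|k|^{-2},|k|^{-3}\}.$$

Now sum over the translates of $k$ by $2\pi\mathbb Z^2$. Since $\hat{\mathsf r}(0)=0$ and all other frequencies satisfy $|k|\ge2\pi h$, Parseval's identity gives

$$\sum_ss^{-2}\langle|\Sigma_s\Delta_2\chi|\rangle\le C\sum_{k\in(-\pi,\pi]^2\setminus\{0\}}\frac{|\hat{\mathsf r}(k)|^2}{|k|^2}\le CF\le Ce.\tag{4.4}$$

On the other hand, $g_s=s^{-2}\Sigma_sg$ is uniformly bounded, and $\Phi_s\ge cs^2$ on $K$ because $s|k|\le1/6$ there. Hence

$$c\sum_{k\in K}|e^{ijk_2}-1|^2|\hat g(k)|^2\le\langle|g_s(\cdot+je_2)-g_s|^2\rangle\le Cj\,s^{-2}\langle|\Sigma_s\Delta_2\chi|\rangle.$$

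Averaging over $1\le j\le\lceil2\pi/t_0\rceil$ shows that each term on the left of (4.4) is at least $ct_0$. There are at least $c\ln(1/\varepsilon)$ terms. Therefore $e\ge ct_0\ln(1/\varepsilon)$, which is (4.2). □

The theorem exhibits three regimes. The gap is of order $h^2$ for $\varepsilon\lesssim h$, of order $\varepsilon^2$ for $h\lesssim\varepsilon\lesssim\sqrt{h\ln(1/h)}$, and of order $(h\Lambda)^{2/3}$ beyond. In the first two regimes, stripes locked to the grid are optimal up to a constant.

Forward differences also break mirror symmetry. A ramp along $(1,1)$ has a gap of order $h^2$, whereas a ramp along $(1,-1)$ has a gap of order $h^{2/3}$.

## 5. Saddle points of the augmented Lagrangian

We return to the Neumann setting. The ALM of [19] is based on the discrete functional

$$\mathcal L_h(q,\boldsymbol p;\boldsymbol\lambda_1)=\int_\Omega\Big[\Psi(\boldsymbol p)+\frac\mu2(q-f_h)^2+\frac{\gamma_1}2|\boldsymbol p-\nabla_hq|^2+\boldsymbol\lambda_1\cdot(\boldsymbol p-\nabla_hq)\Big]dx,$$

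where $\gamma_1>0$. As in [18], a saddle point is a triple at which $\mathcal L_h$ is globally minimal in $(q,\boldsymbol p)$ and maximal in $\boldsymbol\lambda_1$.

**Theorem 5.1.** *Let $f\in BV(\Omega)\cap L^\infty(\Omega)$ and $|\mathcal S|>0$. There are $c,h_0>0$ such that $\mathcal L_h$ has no saddle point when $h<h_0$ and $\gamma_1<ch^{-1/3}$.*

*Proof.* Let $(q_h,\boldsymbol p;\boldsymbol\lambda_1)$ be a saddle point. Then $\boldsymbol p=G=\nabla_hq_h$, the function $q_h$ minimizes $E_h$, and $\boldsymbol\lambda_1=-\zeta$ with $\zeta=\nabla\Psi(G)$. Fix open sets $U\Subset U'\Subset\Omega$ and a compact set $\Gamma$ of oblique unit vectors such that $z\in\sigma\Gamma$ on a subset of $U\cap\mathcal S$ of positive measure. We estimate $Z=\|\Delta\zeta\|_{L^2(U')}$ from both sides.

*Upper bound.* Test the minimality with $(q,\nabla_hq+\boldsymbol y)$, bound $\Psi$ above by Taylor's formula, and optimize in $\boldsymbol y$. For every grid function $q$, this gives

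$$\|\nabla\Psi(\nabla_hq)-\zeta\|_2^2\le C(1+\gamma_1)\big(E_h(q)-E_h(q_h)\big).$$

Choose a column $i_1$, at least three pixels to the right of $U'$, on which $\int\Psi(G)\le Ch$. Set $q(i,j)=q_h(i+1,j)$ for $i<i_1$, and $q=q_h$ elsewhere. The regularization term increases by at most the energy of that column, and $\|q-q_h\|_2\le Ch$. Thus $E_h(q)-E_h(q_h)\le Ch$, while $\nabla_hq=G(\cdot+he_1)$ on $U'$. Repeating the argument with rows, we obtain

$$Z^2\le C(1+\gamma_1)h.\tag{5.1}$$

*A local obstruction.* There is $\epsilon_0>0$ with the following property. If $\nu\in\Gamma$ and $|\zeta-\sigma\nu|\le3\epsilon_0$ on an interior $5\times5$ block of pixels, then $\Delta\chi_h=0$ at its central pixel.

Otherwise, compactness gives $\nu\in\Gamma$ and a function $\theta$ on the block, with values in $\{\theta_1,\theta_m,\theta_2\}$, such that $\nu_1\Delta_2\theta=\nu_2\Delta_1\theta$ and $\Delta\theta\ne0$ at the center. The three coefficients of this relation are non-zero and have sum zero. It can therefore be written as

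$$\theta(y)=t\,\theta(y+y_1)+(1-t)\,\theta(y+y_2),\qquad0<t<1,$$

with fixed $y_1,y_2\in\{-1,0,1\}^2$. On the non-constant central triple, this forces $\{\theta(y+y_1),\theta(y+y_2)\}=\{\theta_1,\theta_2\}$. Applying the relation at these two extreme values shows that $\theta(y+y_1+y_2)$ equals both $\theta_1$ and $\theta_2$, a contradiction.

*Lower bound.* We use a cut-off in the manner of Modica and Mortola [12]. Let $\varrho:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\epsilon_0/2]$ and to zero on $[\epsilon_0,\infty)$. Put

$$\varphi=|n(z)|\,\varrho(\operatorname{dist}(z,\sigma\Gamma)),\qquad\varrho_h=\varrho(|\zeta-z|),\qquad\Xi_h=\varphi\varrho_h\chi_h.$$

By (3.7) and Lemma 3.1 with large $T$, we have $\|\Delta\Xi_h\|_{L^1(U)}\ge ch^{2/3}$ for small $h$.

We bound the three terms in the product rule for $\Delta\Xi_h$. First, $\|\Delta\varphi\|_{L^1(U)}\le Ch$. Second, by (3.7), $\Delta\varrho_h$ vanishes outside a set of measure at most $Ch^{2/3}$, so $\|\Delta\varrho_h\|_{L^1(U)}\le Ch^{1/3}(Z+h)$. Third, wherever $\varphi\varrho_h\Delta\chi_h\ne0$, the local obstruction forces $\zeta$ to vary by at least $\epsilon_0$ on the surrounding block. Such points of $U$ have measure at most $CZ^2$. Altogether,

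$$ch^{2/3}\le C(h+h^{1/3}Z+Z^2).$$

Hence $Z\ge ch^{1/3}$ for small $h$, and (5.1) gives $\gamma_1\ge ch^{-1/3}$. □

## 6. Conclusions

For bounded data of bounded variation, the global minimizers of the discrete fusion model form staircases at the scale $h^{1/3}$ wherever the relaxed solution is obliquely shaded in the non-convex range. For periodic ramps, the dependence on the direction follows a Read–Shockley law until the misalignment is of order $\sqrt{h\ln(1/h)}$. The staircases also rule out saddle points for a fixed penalty parameter on fine grids.

These results concern global minimizers with fixed model parameters. They give no numerical prediction at the mesh size used in [19]. They also do not exclude convergence of the ALM to a stationary point, for which methods such as those of [6] are the relevant tools.
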